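\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newcommand{\Pm}{\mathbb P}
\newcommand{\Em}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}

\begin{document}

\begin{center}
{\large\bf Monte Carlo for $k$-terminal unreliability:\\
a sharp bound by the most likely terminal cut}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\ell$ be the probability that the $k$ terminals of an undirected network with independently failing edges are not all connected. For each bipartition of the terminals, consider the probability that no working path joins its two sides, and let $M$ be the largest of these probabilities. We prove that $M\le\ell\le\binom k2M$, however many non-terminal nodes there are, and that the constant is best possible. The bound is classical when every node is a terminal. Our proof rests on a percolation analogue of the Lov\'asz--Cherkassky theorem, from which we build an evolution process on the terminals alone. We also obtain an unbiased estimator of $\ell$ whose relative error after $N$ samples is at most $\sqrt{8k^2/N}$, uniformly in the failure probabilities. Each sample needs an expected polynomial number of two-terminal computations. This gives a fully polynomial randomized approximation scheme whenever the non-terminal nodes induce a graph of bounded treewidth, or one with components of logarithmic size. The number of terminals and the edges at the terminals are unrestricted.
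\end{abstract}

\section{Introduction}

A communication network usually has two kinds of nodes: terminals, which must stay connected, and relays, which only carry traffic. Its failure probability can be far too small for direct simulation. We therefore want a Monte Carlo method whose cost stays polynomial as the network grows and as failure becomes rare.

The model is the following. Let $G=(V,E)$ be an undirected multigraph with $n$ nodes and $m$ edges, and let $T\subseteq V$ be a set of $k\ge2$ terminals. Edge $e$ fails with probability $q_e\in(0,1)$, independently of the others. Nodes do not fail. The network is {\it UP} if the working edges connect all the terminals, and {\it DOWN} otherwise. We wish to estimate the unreliability $\ell=\Pm(\mathit{DOWN})$. A fully polynomial randomized approximation scheme (FPRAS) returns $\ell$ within a factor $1\pm\eps$, with probability at least $3/4$, in time polynomial in $1/\eps$ and in the input length. In algorithmic statements the $q_e$ are rational.

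The {\it Evolution Monte Carlo} (EMC) method of Elperin, Gertsbakh and Lomonosov \cite{EGL} gives the edges exponential birth times and samples the order of the births. Given this order, the time needed to reach {\it UP} is {\it Hypoexponential}, that is, a sum of independent exponential variables. Gertsbakh, Neuman and Vaisman \cite{GNV} gave a stable estimator for its distribution function, with unreliabilities of order $10^{-40}$ in mind. Their work concerns the evaluation of one EMC sample. Here we study the question behind it: how many samples does the network problem need? For EMC the number can be exponential, even if no two non-terminals are adjacent (Model 2 below).

We first recall what is known about exact computation and bounds.
\begin{itemize}
\item Computing $\ell$ is \#P-hard \cite{Val}. It takes polynomial time if the whole graph $G$ has bounded treewidth \cite{AP}.
\item Suppose that $T=V$, and let $M$ be the largest probability that all the edges of one cut fail. The comparison with a ring due to Lomonosov and Polesskii \cite{LP} gives $M\le\ell\le\binom n2M$. Moreover, $O(n^{2\alpha})$ cuts fail with probability at least $M^\alpha$ \cite{KS}. Both facts break down for the edge cuts that separate a smaller terminal set. There may be exponentially many minimum cuts, and $\ell$ may exceed the failure probability of each by an exponential factor.
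\end{itemize}
The following results concern randomized methods.
\begin{itemize}
\item Lomonosov \cite{Lom} proved that an evolution estimator is polynomial under a condition on the failure probabilities.
\item Karger \cite{Kar99} gave an FPRAS for $T=V$. For equal $q_e$ and fixed $\eps$, the running time is now almost linear \cite{CLP25}. Karger also treated $T\ne V$, provided that the minimum cut separating terminals is within a constant factor of the global minimum cut.
\item For all-terminal unreliability of hypergraphs, Cen, Li and Panigrahi \cite{CLP24} proved $\ell\le n^2M$, and Zheng \cite{Zhe} gave an FPRAS. A hyperedge fails as a whole, so these results do not cover a relay whose links fail separately.
\item Feng, Fu and Guo \cite{FFG} showed that approximating $\ell$ is \#BIS-hard already for $k=2$. That is, it is at least as hard as approximately counting independent sets in bipartite graphs. An FPRAS for all networks is therefore not expected.
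\end{itemize}

We show that both all-terminal facts hold for every terminal set, with $k$ in place of $n$, once a cut is taken to be a bipartition of the terminals. It follows that the difficulty of estimating $\ell$ is confined to the graph $G-T$ induced by the non-terminals. To our knowledge, no FPRAS was known even when $G-T$ has no edges.

Section \ref{sec:alg} states the bounds and the importance sampling ({\it IS}) algorithm. Section \ref{sec:num} works out three models, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app:proofs}, and the exact two-terminal computations are in Appendix \ref{app:exact}.

\section{Bounds and {\it IS} Algorithm}\label{sec:alg}

Write $X\con Y$ if a working path joins a node of $X$ to a node of $Y$. For $S\subseteq T$ put
\[
A_S=\{S\ncon T\setminus S\},\qquad F(S)=\Pm(A_S),\qquad g(S)=-\ln F(S).
\]
In particular $F(\emptyset)=F(T)=1$. A {\it terminal cut} is an unordered partition of $T$ into two nonempty sets, and we name it by either side. The symbols $\sum_S$, $\prod_S$ and $\max_S$ range over the $2^{k-1}-1$ terminal cuts. The event {\it DOWN} is the union of the corresponding events $A_S$. Let
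\[
M=\max_SF(S).
\]
Observe that $F(S)$ is a two-terminal unreliability, obtained by merging each side of the cut into one node. This merging leaves $G-T$ unchanged.

\begin{theorem}\label{thm:main}
Every network satisfies
\[
M\le\ell\le\binom k2M .
\]
For each $k$, the constant $\binom k2$ is best possible.
\end{theorem}

The theorem comes from a comparison of all the power sums of $F$ with those of a ring.

\begin{theorem}\label{thm:ring}
For every network and every $\theta>0$,
\begin{equation}\label{eq:ring}
\sum_SF(S)^\theta\le\sum_{j\ge1}\binom k{2j}M^{\theta j},
\end{equation}
with equality for a ring of $k$ terminals with equal failure probabilities. If $M<1$ and $\alpha\ge1$, then fewer than $k^{2\alpha}$ terminal cuts satisfy $F(S)\ge M^\alpha$.
\end{theorem}

To prove \eqref{eq:ring} we run an evolution process in which only terminals merge. Its rates are supplied by the next theorem, which is the main new ingredient. For weights $h_{ij}$ on the unordered pairs of terminals, write $h(\delta S)=\sum_{i\in S,\,j\in T\setminus S}h_{ij}$.

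\begin{theorem}\label{thm:LC}
For every network there are weights $h_{ij}\ge0$ such that
\[
h(\delta S)\le g(S)\quad\text{for all }S\subseteq T,\qquad
h(\delta\{t\})=g(\{t\})\quad\text{for all }t\in T .
\]
\end{theorem}

If $q_e=q^{c_e}$ and $q\to0$, then $g(S)/\ln(1/q)$ tends to the minimum $c$-capacity of a cut between $S$ and $T\setminus S$. In this limit the weights are given by the multiflow theorem of Lov\'asz \cite{Lov} and Cherkassky \cite{Che}. Theorem \ref{thm:LC} says that such weights exist, without any loss, for all failure probabilities. Its proof uses a lemma of Kozma and Nitzan \cite{KN}, which comes from the correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}.

We turn to the algorithm. By Lemma \ref{lem:list}, the terminal cuts can be generated one at a time as $S_1,S_2,\dots$, in nondecreasing order of a function $\tilde g$ with $|\tilde g-g|\le1/4$. We apply the union estimator of Karp, Luby and Madras \cite{KLM} to this list. The index is drawn from the fixed distribution
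\[
\rho_i=\frac{k^2}{(k^2+i-1)(k^2+i)},\qquad i=1,2,\dots,
\]
so that no bias is introduced and, on average, only a short part of the list is generated.

\begin{alg}\label{alg} {\bf {\it IS} Algorithm}\\
{\it Input:} $G$, $T$, $(q_e)$ and a sample size $N$.\\
{\it Output:} the mean $\widehat\ell$ of $N$ independent copies of the following variable $Z$.
\begin{enumerate}
\item Find $S_1$. If $\tilde g(S_1)<\lceil4\ln k\rceil+1$, simulate the network $2k^2$ times, let $Z$ be the fraction of {\it DOWN} states, and stop.
\item Draw $I$ with $\Pm(I=i)=\rho_i$. If $I\ge2^{k-1}$, set $Z=0$ and stop.
\item Generate $S_1,\dots,S_I$, and sample the edge states conditionally on $A_{S_I}$.
\item If none of $A_{S_1},\dots,A_{S_{I-1}}$ occurs, set $Z=F(S_I)/\rho_I$. Otherwise set $Z=0$.
\end{enumerate}
\end{alg}

A {\it two-terminal call} is an evaluation of some $F(S)$, possibly with some edges fixed as working or failed. Lemma \ref{lem:unbiased} shows that $\widehat\ell$ is unbiased, and Theorem \ref{thm:var} bounds the second moment and the cost of $Z$. Together they give the following.

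\begin{cor}\label{cor:re}
For every network, the relative error of Algorithm \ref{alg} satisfies
\[
RE=\frac{\sqrt{\operatorname{Var}\widehat\ell}}{\ell}\le\sqrt{\frac{8k^2}{N}} .
\]
If a two-terminal call counts as one step, the expected time per sample is polynomial in the input length.
\end{cor}

\begin{cor}\label{cor:fpras}
The following hold for any number of terminals and any rational $q_e\in[0,1]$.
\begin{enumerate}
\item[(a)] There is an FPRAS for $\ell$ if $G-T$ has bounded treewidth, or if each component of $G-T$ has $O(\log n)$ nodes. For treewidth $w$, or components of at most $c$ nodes, the time is a fixed polynomial multiplied by $2^{O(w\log w)}$ or by $3^c$, respectively.
\item[(b)] Fix $\alpha\ge1$. There is still an FPRAS if the hypothesis of (a) holds only for $G-X$, where $X\supseteq T$ is a given set with $\ell\ge M_X^\alpha$. Here $M_X$ is the value of $M$ for the terminal set $X$.
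\item[(c)] Let $\mathcal C$ be any class of graphs. The networks with $G-T\in\mathcal C$ admit an FPRAS for $\ell$ if and only if those among them with two terminals do.
\end{enumerate}
\end{cor}

Karger's all-terminal theorem is the case of (a) in which $G-T$ has no nodes. His result for $T\neq V$ follows from (b) with $X=V$.

\section{Numerical Results}\label{sec:num}

We consider three models in which every edge has the same failure probability $q$. All the numbers come from closed formulas. No simulations are reported.

\begin{itemize}
\item {\bf Model 1:} a ring of $k$ terminals. Here $M=q^2$ and $\ell=1-(1-q)^k-kq(1-q)^{k-1}$, so $\ell/M\to\binom k2$ as $q\to0$. For $k=10$ and $q=10^{-1},10^{-2},10^{-3}$, the ratio is $26.39$, $42.66$ and $44.76$. The bound is $45$.

\item {\bf Model 2:} two terminals joined by $r$ disjoint paths of length two. Here $\ell=M=(2q-q^2)^r$, whereas a minimum edge cut fails with probability $q^r$.

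The EMC estimator $Y$ is the probability of {\it DOWN} at time $1$ given the order of the births, which have rate $\ln(1/q)$. Let $B$ be the event that the first $r$ births lie on different paths, so that $\Pm(B)=2^r/\binom{2r}r$. Outside $B$, the network can be {\it DOWN} only if at least $r+1$ edges are unborn, and hence $Y=O(q^{r+1})$. Thus $\Em(Y1_B)=(1-o(1))\ell$ as $q\to0$. The Cauchy--Schwarz inequality now gives $\liminf_{q\to0}\Em(Y^2)/\ell^2\ge2^{-r}\binom{2r}r$. See Table \ref{tab}.

\item {\bf Model 3:} each of $k$ terminals is joined to each of $r=k^2$ relays. The treewidth of $G$ is $k$, and the minimum cut separating terminals is $k$ times the global minimum cut. So neither \cite{AP} nor \cite{Kar99} gives a polynomial bound. Corollary \ref{cor:fpras}(a) applies, and it continues to apply with unequal $q_e$. For equal $q_e$ we have $F(S)=(q^{|S|}+q^{k-|S|}-q^k)^r$. With $k=10$ and $q=0.4$, Theorem \ref{thm:main} alone gives $1.67\times10^{-40}\le\ell\le7.53\times10^{-39}$.
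\end{itemize}

\begin{table}[ht]
\caption{Relative second moment of one sample in Model 2, as $q\to0$}\label{tab}
\begin{center}
\begin{tabular}{c|c|c|c}
Algorithm & $r=10$ & $r=30$ & $r=50$\\ \hline\hline
EMC (lower bound) & $1.8\times10^2$ & $1.1\times10^8$ & $8.9\times10^{13}$\\ \hline
{\it IS} (upper bound) & $32$ & $32$ & $32$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:con}

Under independent edge failures, one terminal cut determines the unreliability up to the sharp factor $\binom k2$. Estimating $\ell$ to any relative accuracy reduces to two-terminal problems with the same non-terminal part. Our algorithm uses general submodular minimization, and we have not tried to make its polynomial running time small.

Node failures are not covered. Theorem \ref{thm:LC} is false for them: four terminals attached to one unreliable hub by perfect links have the same positive $g(S)$ for all seven cuts, and no weights $h$ fit these values. We do not know whether Theorem \ref{thm:main} remains true when non-terminal nodes may fail.

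\appendix

\section{Proofs}\label{app:proofs}

Throughout, $L(x)=-\ln(1-x)=\sum_{r\ge1}x^r/r$ for $0\le x<1$.

\subsection{Weights on the terminals}

The first lemma is \cite[Lemma 2]{KN}. We include their short argument.

\begin{lemma}[Kozma--Nitzan]\label{lem:KN}
Let $T$ be any nonempty terminal set, let $v\notin T$, and put $\varphi(S)=\Pm(v\con S\mid A_S)$. Then $\varphi(X)+\varphi(Y)\le\varphi(X\cup Y)$ for all disjoint $X,Y\subseteq T$.
\end{lemma}

\begin{proof}
Let $C_U$ be the set of edges on working paths that start in $U$. We use the following result \cite[Theorems 1.5 and 2.1]{BHK}. If $U,U'$ are disjoint sets of nodes, then, conditionally on $U\ncon U'$, any two functions of $(C_U,C_{U'})$ that increase in $C_U$ and decrease in $C_{U'}$ have nonnegative covariance. For $U'=\emptyset$ this follows from Harris' inequality.

We may assume that $X,Y\neq\emptyset$. Put $W=T\setminus(X\cup Y)$ and
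\[
D=A_X\cap A_Y=A_X\cap\{Y\ncon W\}=A_{X\cup Y}\cap\{X\ncon Y\}.
\]
The event $\{v\con X\}$ increases in $C_X$, and $\{Y\ncon W\}$ decreases in $C_{Y\cup W}$. Hence $\varphi(X)\le\Pm(v\con X\mid D)$, and likewise for $Y$. On $D$ the events $\{v\con X\}$ and $\{v\con Y\}$ are disjoint, so
\[
\varphi(X)+\varphi(Y)\le\Pm(v\con X\cup Y\mid D)\le\varphi(X\cup Y).
\]
The last step holds because $\{v\con X\cup Y\}$ and $\{X\con Y\}$ both increase in $C_{X\cup Y}$.
\end{proof}

Let $\K$ be the set of real functions $f$ on the terminal cuts for which there are weights $h_{ij}\ge0$ with $h(\delta S)\le f(S)$ for every cut, and with equality whenever one side of the cut is a single terminal. Theorem \ref{thm:LC} asserts that $g\in\K$. The set $\K$ is the convex cone generated by the cut functions of single pairs and by the indicators of the cuts with at least two terminals on each side. It is finitely generated, and therefore closed.

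\begin{lemma}\label{lem:step}
Fix $t\in T$, and name each terminal cut by its side $S\subseteq J=T\setminus\{t\}$. Suppose that $\varphi:2^J\to[0,1)$ satisfies $\varphi(X)+\varphi(Y)\le\varphi(X\cup Y)$ for all disjoint $X,Y$. Then there is a number $\kappa$ such that the function $S\mapsto\kappa\varphi(S)-L(\varphi(S))$ belongs to $\K$.
\end{lemma}

\begin{proof}
Put $b_j=\varphi(\{j\})$, $b(S)=\sum_{j\in S}b_j$, $b=b(J)$ and $\Delta=\varphi(J)-b\ge0$. Superadditivity gives
\begin{equation}\label{eq:between}
b(S)\le\varphi(S)\le\varphi(J)-b(J\setminus S)=b(S)+\Delta .
\end{equation}
Let $\kappa=(L(b+\Delta)-L(b))/\Delta$, or $\kappa=L'(b)$ if $\Delta=0$. Put $\psi(x)=\kappa x-L(x)$. Since $L$ is convex, we have $\kappa\ge L'(b)$ and
\[
\psi(x+\Delta)\ge\psi(x)\quad\text{for }0\le x\le b,\qquad\text{with equality at }x=b .
\]
Since $\psi$ is concave, \eqref{eq:between} now yields $\psi(\varphi(S))\ge\psi(b(S))$. Equality holds if $|S|=1$ or $S=J$. It is therefore enough to show that $S\mapsto\psi(b(S))$ belongs to $\K$.

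Give each word $j_1\cdots j_r$ over the alphabet $J$, with $r\geq1$, the mass $b_{j_1}\cdots b_{j_r}/r$. The words with all their letters in $S$ have total mass $L(b(S))$. Assign every nonconstant word to one pair of distinct letters that occur in it. For distinct $i,j\in J$, let $2h_{ij}$ be the total mass assigned to $\{i,j\}$. Every nonconstant word over $S$ is assigned to a pair inside $S$, so
\begin{equation}\label{eq:inside}
2\sum_{\{i,j\}\subseteq S}h_{ij}\ge L(b(S))-\sum_{j\in S}L(b_j),
\end{equation}
with equality if $|S|=1$ or $S=J$.

Define the remaining weights by
\[
h_{tj}=\psi(b_j)-\sum_{i\in J\setminus\{j\}}h_{ij},\qquad j\in J .
\]
The words that contain $j$ have total mass $L(b)-L(b-b_j)$. They include the constant words in $j$ and all the words assigned to pairs containing $j$. Hence
\[
L(b_j)+2\sum_{i\in J\setminus\{j\}}h_{ij}\le L(b)-L(b-b_j)\le L'(b)\,b_j\le\kappa b_j ,
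\]
which shows that $h_{tj}\ge0$. Finally, by \eqref{eq:inside}, for $S\subseteq J$,
\[
h(\delta S)=\sum_{j\in S}\psi(b_j)-2\sum_{\{i,j\}\subseteq S}h_{ij}\le\kappa b(S)-L(b(S))=\psi(b(S)),
\]
with equality if $|S|=1$ or $S=J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LC}]
We use induction on the number of edges. Suppose first that no edge joins a terminal to a non-terminal. Let $h_{ij}$ be the sum of $-\ln q_e$ over the edges between $i$ and $j$. Then $g(S)=h(\delta S)$ for all $S$.

Otherwise, let $e$ join $t\in T$ to $v\notin T$. Write $F_p$ and $g_p$ for the functions obtained when $e$ works with probability $p\in[0,1]$. The values $p=0$ and $p=1$ correspond to deleting $e$ and to contracting $v$ into $t$. Thus $F_0,F_1>0$, and $g_0,g_1\in\K$ by induction.

For $0<p<1$, let $\varphi_p$ be the function of Lemma \ref{lem:KN} for the node $v$, restricted to the sets $S\subseteq T\setminus\{t\}$. When $e$ is forced to work, $A_S$ becomes the event $S\ncon(T\setminus S)\cup\{v\}$. This event does not depend on the state of $e$. Therefore $F_1(S)=F_p(S)(1-\varphi_p(S))$. Combining this with $F_p=(1-p)F_0+pF_1$, we get
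\begin{equation}\label{eq:deriv}
g_1-g_p=L(\varphi_p),\qquad(1-p)\,\frac{\partial g_p}{\partial p}=\varphi_p .
\end{equation}

Suppose that $g\notin\K$. Since $\K$ is a closed convex cone, there is a linear functional $\Lambda$ with $\Lambda\ge0$ on $\K$ and $\Lambda(g)<0$. The smooth function $p\mapsto\Lambda(g_p)$ is nonnegative at $0$ and $1$, and negative at $1-q_e$. It therefore has a negative minimum at some $p\in(0,1)$. At this point $\Lambda(\varphi_p)=0$, by \eqref{eq:deriv}. Lemmas \ref{lem:KN} and \ref{lem:step} then give, for some $\kappa$,
\[
0\le\Lambda\big(\kappa\varphi_p-L(\varphi_p)\big)=\Lambda(g_p)-\Lambda(g_1)<0,
\]
a contradiction.
\end{proof}

\subsection{The evolution process}

The process below is modeled on evolution with merging \cite{EGL} and on random contraction \cite{KS}. Its rates do not come from edges of $G$, and they are chosen afresh after each merger.

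\begin{proof}[Proof of Theorem \ref{thm:ring}]
If $M=1$, the right side of \eqref{eq:ring} is the number of terminal cuts. So assume that $\lambda=-\ln M>0$.

We define a continuous-time Markov chain on the partitions of $T$, started from the partition into singletons. Suppose that the current partition has $j\ge2$ blocks. Merge each block into one terminal of the network. This does not change $g(S)$ when $S$ is a union of blocks. Theorem \ref{thm:LC}, applied to the merged network, gives weights $h$ on the pairs of blocks. Their total is
\[
H=\tfrac12\sum_{\text{blocks }B}g(B)\ge j\lambda/2 .
\]
Let the blocks $B$ and $B'$ merge at rate $\frac{j\lambda}{2H}h_{BB'}$, which is at most $h_{BB'}$.

With $j\geq 2$ blocks, the total jump rate is exactly $j\lambda/2$. The absorption time is thus Hypoexponential. The number of blocks evolves like the number of survivors among $k$ independent exponential lifetimes of rate $\lambda/2$, stopped when one remains. Hence the number $R$ of blocks at time $\theta$ is distributed as $\max(1,U)$, where $U\sim\mathrm{Bin}(k,M^{\theta/2})$.

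Call a terminal cut {\it intact} if its sides are unions of blocks. While $S$ is intact, the mergers that destroy it have total rate at most $h(\delta S)\le g(S)$. So $S$ is intact at time $\theta$ with probability at least $e^{-\theta g(S)}=F(S)^\theta$. Exactly $2^{R-1}-1$ cuts are intact at that time. Therefore
\[
\sum_SF(S)^\theta\le\Em\big(2^{R-1}-1\big)=\Em\sum_{j\ge1}\binom U{2j}=\sum_{j\ge1}\binom k{2j}M^{\theta j}.
\]
In a ring, the cuts correspond to the nonempty edge sets of even size, and $M=q^2$. This gives the case of equality.

Finally, write $M=k^{-2\beta}$ and take $\theta=1/\beta$. Then
\begin{equation}\label{eq:one}
\sum_SF(S)^{1/\beta}\le\sum_{j\ge1}\frac1{(2j)!}<1 .
\end{equation}
A cut with $F(S)\ge M^\alpha$ contributes at least $k^{-2\alpha}$ to the left side, so there are fewer than $k^{2\alpha}$ such cuts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
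The lower bound is clear, and Model 1 shows that the constant cannot be lowered. Put $Q=\binom k2$. We may assume that $QM<1$.

The complements of the events $A_S$ are increasing, so Harris' inequality gives $1-\ell\ge\prod_S(1-F(S))$. Applying \eqref{eq:ring} with $\theta=1,2,\dots$, we obtain
\begin{equation}\label{eq:series}
L(\ell)\le\sum_{r\ge1}\frac1r\sum_SF(S)^r\le\sum_{r,j\ge1}\binom k{2j}\frac{M^{rj}}r=\sum_{s\ge1}\frac{M^s}s\sum_{j\mid s}j\binom k{2j}.
\end{equation}

The inner sum is at most $Q^s$. To see this, order $T$ and regard its $Q$ pairs as letters. Terminals $x_1<\dots<x_{2j}$ give a word $\{x_1,x_2\}\cdots\{x_{2j-1},x_{2j}\}$ with $j$ distinct letters. Repeat each of its $j$ cyclic shifts $s/j$ times. The resulting word of length $s$ determines the $2j$ terminals and the shift, so all these words are different.

Thus \eqref{eq:series} gives $L(\ell)\le L(QM)$, that is, $\ell\le QM$.
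\end{proof}

\subsection{The estimator}

Fix $t\in T$, and name the terminal cuts by the nonempty subsets of $J=T\setminus\{t\}$. Let $\eta=1/(4k^2)$. For each $S\subseteq J$, let $g^*(S)$ be a multiple of $\eta$ with $|g^*(S)-g(S)|\le\eta$, and put
\[
\tilde g(S)=g^*(S)+2\eta\,|S|\,(k-|S|).
\]
Then $|\tilde g-g|\le\eta+\eta k^2/2\le1/4$. A value of $\tilde g$ costs one two-terminal call. Everything below holds for any fixed choice of $g^*$.

\begin{lemma}\label{lem:list}
The function $\tilde g$ is submodular. The terminal cuts can be listed in nondecreasing order of $\tilde g$, with polynomially many operations and evaluations of $\tilde g$ per cut.
\end{lemma}

\begin{proof}
Let $j\in T$ and $T'=T\setminus\{j\}$. Take $\varphi$ from Lemma \ref{lem:KN}, for the terminal set $T'$ and the node $v=j$. For $S\subseteq T'$, put $F'(S)=\Pm(S\ncon T'\setminus S)$. Then $F(S)=F'(S)(1-\varphi(S))$ and $F(S\cup\{j\})=F'(S)(1-\varphi(T'\setminus S))$, so
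\[
g(S\cup\{j\})-g(S)=L(\varphi(T'\setminus S))-L(\varphi(S)).
\]
The function $\varphi$ is nonnegative and superadditive, hence nondecreasing. The right side is therefore nonincreasing in $S$, which means that $g$ is submodular.

For nested sets the submodular inequality is an identity. For other sets $S,S'$, rounding disturbs it by at most $4\eta$. The added term satisfies it with slack $4\eta|S\setminus S'||S'\setminus S|\ge4\eta$. Hence $\tilde g$ is submodular.

A rational submodular function can be minimized over an interval $\{S:X\subseteq S\subseteq Y\}$ in time polynomial in $k$ and in the length of its values \cite{GLS}. We apply Lawler's procedure \cite{Law}. Partition the nonempty subsets of $J$ into $k-1$ intervals according to their first element, and store a minimizer for each interval. Repeatedly output the best stored set $S$. Then partition the rest of its interval according to the first element at which a set differs from $S$, and minimize over each of the at most $k-1$ new intervals.
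\end{proof}

\begin{lemma}\label{lem:unbiased}
Algorithm \ref{alg} satisfies $\Em(Z)=\ell$.
\end{lemma}

\begin{proof}
The test in Step 1 is not random, and the claim is clear if the algorithm stops there. Otherwise,
\[
\Em(Z)=\sum_{i<2^{k-1}}\rho_i\,\frac{F(S_i)}{\rho_i}\,\Pm\Big(\bigcap_{j<i}A_{S_j}^c\ \Big|\ A_{S_i}\Big)
=\sum_{i<2^{k-1}}\Pm\Big(A_{S_i}\setminus\bigcup_{j<i}A_{S_j}\Big)=\ell .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:var}
We have $\Em(Z^2)/\ell^2\le8k^2$. Generating $Z$ takes an expected polynomial number of operations and two-terminal calls.
\end{theorem}

\begin{proof}
If the algorithm stops in Step 1, then $g(S_1)\le4\ln k+9/4$, and so $\ell\ge M\ge1/(10k^4)$. In this case $\Em(Z^2)/\ell^2\le1+1/(2k^2\ell)\le1+5k^2\le 8k^2$.

Otherwise $g(S)\ge4\ln k$ for every terminal cut, so $M=k^{-2\beta}$ with $\beta\ge2$. For $j\le i$ we have $g(S_j)\le g(S_i)+1/2$, and hence $F(S_j)\ge F(S_i)/2$. By \eqref{eq:one}, $i\,(F(S_i)/2)^{1/\beta}<1$. Thus
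\begin{equation}\label{eq:decay}
F(S_i)\le2i^{-\beta}=2M(k^2/i)^\beta .
\end{equation}
For $i\le k^2$ we have $F(S_i)\le M$ and $1/\rho_i\le4k^2$. For $i>k^2$ we have $F(S_i)\le2Mk^4/i^2$ and $1/\rho_i\le4i^2/k^2$. In both cases $Z\le8k^2M\le8k^2\ell$, and so $\Em(Z^2)\le8k^2\ell\,\Em(Z)=8k^2\ell^2$.

The expected number of cuts generated in Step 3 is
\[
\sum_{i<2^{k-1}}i\rho_i\le k^2\sum_{i<2^{k-1}}\frac1i\le k^3 .
\]
To sample conditionally on $A_{S_I}$, fix the edges one at a time. By Bayes' formula, the conditional law of the next edge is found from two calls, one for each of its states. Step 4 needs one more call and the components of the sampled graph.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fpras}]
If the edges with $q_e=0$ connect $T$, then $\ell=0$. Otherwise, in (a) and (b), we delete the edges with $q_e=1$ and contract those with $q_e=0$. This preserves the hypotheses. In (c) we keep the graph and use $\ell\ge1/D$, where $D$ is the product of the denominators of the $q_e$. Moving each $q_e\in\{0,1\}$ into $(0,1)$ by $\eps/(4mD)$ changes $\ell$ by at most $\eps\ell/4$. So we may assume that $0<q_e<1$, and also that $\eps<1$.

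(a) Take $N=\lceil100k^2/\eps^2\rceil$, and answer the calls as in Appendix \ref{app:exact}. Stop the run if it exceeds ten times the bound on its expected time. By the inequalities of Chebyshev and Markov, the failure probability is at most $0.08+0.1$.

(b) Let $x=|X|$, and apply the test of Step 1 to the terminal set $X$. If the inequality tested there holds, then $\ell\ge M_X^\alpha\ge(10x^4)^{-\alpha}$, and direct simulation suffices. Otherwise $M_X=x^{-2\beta}$ with $\beta\ge2$. The event that $T$ is disconnected is the union of the events $A_S$ over those cuts $S$ of $X$ that split $T$. List the first $K=\lceil4x^{4\alpha}/\eps\rceil$ cuts of $X$, or all of them if there are fewer. By \eqref{eq:decay}, the unlisted cuts have total probability at most
\[
2\sum_{i>K}i^{-\beta}\le2K^{1-\beta}\le2K^{-\beta/2}\le\tfrac\eps2M_X^\alpha\le\tfrac\eps2\ell .
\]
It remains to estimate the probability of a union of at most $K$ events. For each of them we can compute its probability, sample conditionally on it, and test whether it occurs. The algorithm of \cite{KLM} does this with $O(K/\eps^2)$ samples.

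(c) One direction is trivial. For the other, note that every call concerns a two-terminal network with the same graph $G-T$. We answer the calls with the given FPRAS, taking medians to reduce its failure probability, and we choose $N$ as in (a).

Compute each value $g^*(S)$ when it is first requested, with failure probability at most $2^{-k}/100$, and store it. This is equivalent to computing all the values in advance. With probability at least $0.99$ they form a valid function $g^*$, and we condition on that function.

Steps 3 and 4 make at most $(2m+1)N$ further calls. Answer them with relative error $\eps'=\eps/(300mN)$ and total failure probability at most $0.01$. Each conditional edge probability then changes by at most $3\eps'$. Hence, outside a further event of probability at most $0.01$, the run can be coupled to draw the same edge states as a run in which these calls are exact. The two outputs then differ by a factor $1\pm\eps'$. The total failure probability is at most $0.18+0.03<1/4$, and rescaling $\eps$ completes the proof.
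\end{proof}

\section{Exact computation of $F(S)$}\label{app:exact}

Merge $S$ into a node $s$ and $T\setminus S$ into a node $s'$. The two standard procedures below compute $F(S)=\Pm(s\ncon s')$ for any $q_e\in[0,1]$. All the probabilities that occur have denominators dividing the product of the denominators of the $q_e$, so they have polynomial length.

\paragraph{Treewidth $w$ \cite{AP}.}
Find a tree decomposition of $G-T$ of width $O(w)$, in time $2^{O(w)}n^{O(1)}$ \cite{RS}. Add $s$ and $s'$ to every bag, and assign each edge to one bag that contains both its ends. Working up from the leaves, compute for each bag the law of its partition into the components formed by the working edges assigned to its subtree. The children of a bag, and its own edges, contribute independently. They are combined one at a time, by restricting their partitions to the bag and taking joins. Each bag has $2^{O(w\log w)}$ partitions, and $F(S)$ is read off at the root.

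\paragraph{Components of at most $c$ nodes \cite{Buz}.}
The probability $F(S)$ is a product, with one factor $q_e$ for each edge between $s$ and $s'$, and one factor for each component $C$ of $G-T$. For the latter, keep only the edges that meet $C$. Let $q(X,Y)$ be the product of the $q_e$ over the edges between $X$ and $Y$. For $s\in X\subseteq C\cup\{s\}$, let $R(X)$ be the probability that the working edges inside $X$ connect $X$. Conditioning on the component of $s$ gives
\[
R(X)=1-\sum_{s\in Y\subsetneq X}R(Y)\,q(Y,X\setminus Y).
\]
The factor belonging to $C$ is $\sum_XR(X)\,q\big(X,(C\cup\{s'\})\setminus X\big)$. These sums have $O(3^c)$ terms in total.

\end{document}
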